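\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\NP}{\textsf{NP}}

\begin{document}
\title{Contested Logistics: A Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Contested logistics games are zero-sum games in which one player ships goods through a graph while the other destroys some of its edges. \v{C}ern\'y et al.\ proved that finding a Nash equilibrium of such a game is \NP-hard by encoding a 3-SAT formula in a fleet of cooperating vehicles. We give a shorter proof with one vehicle and no gadgets: the vehicle can gather the goods of $n$ locations and return home in $n$ steps exactly when it follows a Hamiltonian cycle. Hardness therefore holds with one vehicle, one type of goods, one demand node, and numbers written in unary. We also recover the hardness of both players' best responses. When the number of types of goods is part of the input, the same argument shows that finding an $\epsilon$-equilibrium is \NP-hard for every $\epsilon\in[0,1)$, even if all utilities are $0$ or $1$.
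\keywords{Logistics \and Game theory \and Computational complexity.}
\end{abstract}

\section{Introduction}

Supply networks must often operate under the threat of attack. The Contested Logistics (CL) games of \v{C}ern\'y et al.~\cite{cl} describe this situation with two players. \textit{Blue} routes vehicles, called connectors, in order to meet demand before a deadline. \textit{Red} spends a budget on cutting edges of the network. The game is zero-sum, and solving it means finding a \textit{Nash equilibrium} (NE).

The main theoretical result of~\cite{cl}, its Proposition~1, is that this task is \NP-hard. The proof turns a 3-SAT formula into a three-layer graph of variable, literal and clause nodes. One connector traces a truth assignment. Each clause has a further connector, confined to different edges, which passes a package to the first one through a warehouse at a literal node.

None of this coordination is needed, since the deadline makes the route of a single connector hard to choose. We obtain the following results.
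\begin{itemize}
\item We reprove that finding a NE is \NP-hard (Proposition~\ref{prop:ne}). The game is played on the input graph of a Hamiltonian cycle instance, and correctness comes down to counting visited nodes. Like the original, the reduction has one package type, one demand node and small numbers. It also has only one connector, where the original has one more than the number of clauses.
\item We recover the other two hardness results of~\cite{cl}. The one for Blue's best response is immediate (Corollary~\ref{cor:blue}). The one for Red's best response holds already on a star with horizon five (Proposition~\ref{prop:red}).
\item If the number of package types is part of the input, our main reduction also rules out efficient computation of an $\epsilon$-NE for every $\epsilon\in[0,1)$ in games with utilities in $\{0,1\}$, unless $\textsf{P}=\NP$ (Proposition~\ref{prop:apx}).
\end{itemize}
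The only outside results used in the proofs are the \NP-completeness of directed Hamiltonian cycle and, for Proposition~\ref{prop:red}, of vertex cover~\cite{karp}.

\section{Related Work}

The idea behind our reduction is classical in both routing and security games. Our contribution is to observe that it applies directly to CL games.

\subsubsection{Logistics and Routing Models}
In the orienteering, or selective travelling salesman, problem, a vehicle collects rewards along a route of bounded length~\cite{golden,laporte}. A standard way to see that this is hard is to put a unit reward on each node and allow just enough time for a Hamiltonian tour. Our main construction is such an orienteering instance, with packages as the rewards.

\subsubsection{Game-Theoretic Models}
Hamiltonian cycles and paths have been used to prove hardness of patrolling games by Basilico, Gatti and Amigoni~\cite[Theorem~3.2]{bga} and by Basilico, De Nittis and Gatti~\cite[Theorem~1]{bdg}. The latter proof, in which a defender must reach $n$ targets within $n$ steps, is close in spirit to ours.

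For CL games, the only earlier proof we know is that of~\cite{cl}, from which we keep the idea of leaving Red without a meaningful choice. Two neighboring models have their own proofs. Layered graph security games are treated by a reduction from 3-SAT~\cite{lgsg}. Contested route planning has a short reduction from knapsack~\cite{crp}. That reduction concerns a different utility, a sum of edge penalties, and it needs numbers written in binary, whereas the reduction in~\cite{cl} and ours establish strong \NP-hardness.

\section{Contested Logistics}

We recall the model of~\cite{cl}. The game takes place on a directed \textit{physical graph} $\mathsf{G}=(\mathsf{V},\mathsf{E})$, which may have loops, during the timesteps $0,1,\dots,T$.

\subsection{Blue's Strategy Space}

There is a set $\mathcal{P}$ of package types, each with a weight and a volume per unit. Some nodes are \textit{warehouses}. Warehouse $w$ has a supply $S(w,p)\ge0$ and a demand $D(w,p)\ge0$ of each type $p$, and is a \textit{demand node} if one of its demands is positive. Blue owns a set $\mathcal{C}$ of connectors. Each has a starting warehouse, weight and volume capacities, and a set of usable edges with positive integer crossing times.

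A \textit{logistics plan} $\lambda$ gives every connector a walk from its starting warehouse over the time horizon. With one connector and unit crossing times, a plan is just a walk $(v_0,\dots,v_T)$. A \textit{loading} of a plan assigns a nonnegative real amount of each package type to each move. Loads must respect the capacities and can change only at warehouses. The warehouse stocks must stay nonnegative, and they evolve by
\begin{equation}\label{eq:stock}
s_{w_0,p}=S(w,p),\qquad
s_{w_{t+1},p}=s_{w_t,p}+\mathrm{in}_t(w,p)-\mathrm{out}_t(w,p)
\quad(0\le t\le T).
\end{equation}
Here $\mathrm{in}_t(w,p)$ and $\mathrm{out}_t(w,p)$ are the total loads of type $p$ that reach and leave $w$ at time $t$.

\subsection{Red's Strategy Space}

Every edge has a positive cost, and Red has a budget $B\ge0$. An \textit{interdiction plan} is a set $\iota\subseteq\mathsf{E}$ of total cost at most $B$. A connector that enters an edge of $\iota$ loses its load and makes no further moves.

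\subsection{Utilities}

The two plans are chosen simultaneously, after which Blue picks the best loading of the surviving moves. Blue maximizes, and Red minimizes, the Leontief utility
\begin{equation}\label{eq:u}
u(\lambda,\iota)=\max_{\text{loadings}}\ \sum_{w}P(w)\,
\min\Big\{U(w),\ \min_{p:\,D(w,p)>0}\frac{s_{w_{T+1},p}}{D(w,p)}\Big\}.
\end{equation}
The sum is over the demand nodes, $P(w)$ is the payoff per unit of satisfied demand, and $U(w)$ caps the number of such units.\footnote{This is the utility in both best-response programs of~\cite{cl}. Formula~(L) there is printed with $\max\{\cdot,U(w)\}$ and with the stock index $T$. Our results hold for that reading too. In all our instances the Leontief ratio lies in $[0,1]$, so the maximum with $U=0$ equals the minimum with $U=1$. For the index, extend the horizon by one step. The extra move can only lower the stocks that are counted, so it is best made empty.}

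\section{Computing Solutions of Contested Logistics}

Mixed strategies $x_b$ and $x_r$ are distributions over logistics and interdiction plans, given as lists of the plans in their supports with their probabilities. We extend $u$ to them by expectation. The pair $(x_b,x_r)$ is a NE if neither player can gain by deviating. A problem is \textit{strongly} \NP-hard if it remains \NP-hard with all numbers, including $T$, written in unary.

\begin{proposition}\label{prop:ne}
Finding a NE of a CL game with Leontief utilities is strongly \NP-hard, and in particular \NP-hard in terms of $|\mathsf{G}|$, $|\mathcal{C}|$, $|\mathcal{P}|$ and $T$. So is computing the value of the game. Both claims hold even with one connector, one package type, one demand node, and $B=0$.
\end{proposition}

\begin{proof}
It is \NP-complete to decide whether a directed graph $H$ on $n\ge2$ nodes has a Hamiltonian cycle, that is, a cycle through every node exactly once~\cite{karp}. Let the physical graph be $H$ with a loop at each node, so that waiting is possible. All crossing times and costs are $1$. Every node is a warehouse that supplies one unit of a single package type of unit weight and volume. Fix a node $z$ and make it the only demand node, with demand $n$ and $P(z)=U(z)=1$. One connector, with both capacities $n$ and access to all edges, starts at $z$. Set $T=n$ and $B=0$. No number in this game exceeds $n$.

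Red's only plan is $\emptyset$. Blue's plans are the walks $\lambda=(v_0,\dots,v_n)$ with $v_0=z$, and $u(\lambda,\emptyset)\le1$. We claim that $\lambda$ is a Hamiltonian cycle of $H$ if and only if $u(\lambda,\emptyset)=1$.
\begin{itemize}
\item[$\rightarrow$] The connector picks up the unit at each node it leaves and returns to $z$ with all $n$ units.
\item[$\leftarrow$] Let $j$ be the last time with $v_j=z$, and let $X=\{v_0,\dots,v_j\}$. Up to time $j$ packages move only within $X$, and afterwards nothing reaches $z$. Hence $z$ ends with at most the total supply of $X$, which is $|X|$. Utility $1$ thus forces $|X|=n$. The closed walk $(v_0,\dots,v_j)$ then visits all $n$ nodes in $j\le n$ moves, so $j=n$ and $\lambda$ is a Hamiltonian cycle.
\end{itemize}
Since Red has no choice, every plan in the support of Blue's equilibrium strategy maximizes $u(\cdot,\emptyset)$. If $H$ has a Hamiltonian cycle, then the value is $1$ and each of these plans is such a cycle. Otherwise the value is below $1$ and none of them is. Inspecting any one of these plans, or the value, decides the instance. \qed
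\end{proof}

\subsection{Best Response Complexity}

A best response of Blue to $x_r$ is a plan maximizing $u(\cdot,x_r)$, and one of Red to $x_b$ is a plan minimizing $u(x_b,\cdot)$. In the game above, Blue's best responses are the maximizers of $u(\cdot,\emptyset)$. This gives Corollary~1 of~\cite{cl}.

\begin{corollary}\label{cor:blue}
Finding Blue's best response to a given strategy of Red is strongly \NP-hard, even with one connector, one package type, and a strategy supported on one interdiction plan.
\end{corollary}

For Red, Proposition~2 of~\cite{cl} represents the elements of a set cover instance by equally likely routes. We keep that idea. Applying it to vertex cover lets us use a star and routes of constant length.

\begin{proposition}\label{prop:red}
Finding Red's best response to a given strategy of Blue with support size $k$ is strongly \NP-hard, and in particular \NP-hard in terms of $|\mathsf{G}|$, $B$ and $k$. This holds even with one connector, one package type, $T=5$, and a physical graph that is a star with edges in both directions.
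\end{proposition}

\begin{proof}
Given an undirected graph $(N,A)$ with $k\ge1$ edges and a positive integer $b\le|N|$, it is \NP-complete to decide whether some set of at most $b$ vertices meets every edge~\cite{karp}. Take the star with a new center $a$ and leaves $N\cup\{z\}$, where $z$ is also new, with unit crossing times. The warehouse $a$ supplies one unit of a package of unit weight and volume. The warehouse $z$ demands one unit, with $P(z)=U(z)=1$. A connector with unit capacities and access to all edges starts at $a$, and $T=5$. Let $B=b$, let the edges $(a,v)$ with $v\in N$ cost $1$, and let all other edges cost $b+1$. Red's plans then correspond to the sets $K\subseteq N$ with $|K|\le b$.

For each $\{v,w\}\in A$, Blue plays the walk $(a,v,a,w,a,z)$ with probability $1/k$. If $K$ meets $\{v,w\}$, the connector is destroyed before reaching $z$ and earns $0$. Otherwise it delivers the package and earns $1$. Blue's expected utility is therefore the fraction of edges missed by $K$. So a best response is a vertex cover exactly when a cover of size at most $b$ exists. \qed
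\end{proof}

\subsection{Hardness of Approximating NE}

In an $\epsilon$-NE, neither player can gain more than $\epsilon$ by deviating. If utilities lie in $[0,1]$, every pair of strategies is a $1$-NE, so the range of $\epsilon$ below is the largest possible.

\begin{proposition}\label{prop:apx}
Let $\epsilon\in[0,1)$. When the number of package types is part of the input, finding an $\epsilon$-NE of a CL game is strongly \NP-hard, even with one connector, one demand node, $B=0$, and $u(\lambda,\iota)\in\{0,1\}$ for all plans.
\end{proposition}

\begin{proof}
In the game of Proposition~\ref{prop:ne}, give the unit at each node its own package type, and let $z$ demand one unit of every type. A Hamiltonian cycle still earns $1$. For any other plan, the set $X$ in that proof misses some node. Then $z$ receives nothing of that node's type, and the utility~\eqref{eq:u} is $0$. If $H$ has a Hamiltonian cycle, Blue earns at least $1-\epsilon>0$ in any $\epsilon$-NE, so some plan in Blue's support is such a cycle. Checking the listed plans therefore decides the instance. \qed
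\end{proof}

\section{Conclusion}

Finding an equilibrium of a CL game is \NP-hard because a single connector with a deadline can be asked to find a Hamiltonian cycle. The argument needs no variable or clause gadgets, no transfers between connectors, and no connector-specific edges. The construction of~\cite{cl} remains informative in one respect that is not part of its statement: its physical graphs are acyclic apart from loops, while ours need not be. Ours shows in turn that limiting the fleet to one connector does not make the problem tractable, unless $\textsf{P}=\NP$.

\end{document}
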